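# Which Activation Functions Give Connected Sublevel Sets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all continuous activation functions for which pyramidal networks on linearly independent data have connected strict sublevel sets and no bad local valleys: every valley of the activation must reach strictly below the top of every hill. The condition holds for ReLU, GELU, SiLU, tanh and sine. For non-polynomial activations it also decides the case of arbitrary data and a wide first layer. When it fails, even orthonormal inputs can require a last hidden layer of width linear in the number $N$ of samples. For $t+2\sin t$, bad valleys persist up to width $N-2$, which is sharp for two-layer networks.

## 1 Introduction

A single wide layer is known to simplify the loss surface of a deep network. Nguyen (2019) proved that all sublevel sets are connected if the widths decrease and the $N$ training inputs are linearly independent. For arbitrary distinct inputs, a wide first layer can take the place of independence. Both proofs invert the activation function $\sigma$, which therefore has to be a monotone bijection of $\mathbb R$. For other activations, that paper makes every hidden layer wide, and it suggests that Leaky-ReLU may have an easier loss surface than ReLU. To our knowledge, it has not been asked whether the restriction reflects a real obstruction:

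*For exactly which activation functions do these theorems hold? How many neurons do the other activations cost?*

The answer can be read from the graph of $\sigma$. Neither monotonicity nor surjectivity is needed. The only obstruction is a valley of $\sigma$ whose floor is at least as high as the summit of some hill.

The effect on the width is abrupt. Consider one hidden layer, one output, $N\ge5$ orthonormal inputs and $\sigma(t)=t+a\sin t$. If $|a|\le1$, two neurons make every sublevel set connected. If $|a|>1$, it takes exactly $N-1$ neurons to exclude bad valleys. That many already suffice for arbitrary distinct inputs, so linear independence saves nothing. Even with random labels, bad valleys occur up to widths of order $N/\log N$.

The positive results come from contracting all features of a layer towards one level while the outgoing weights grow to compensate. Near that level each branch of $\sigma$ in use can be inverted, so the layer can imitate any path of a linear layer. For the negative results, we place some pre-activations in high valleys and others on low hills, so that together they pin the outgoing weights. Proofs of the technical lemmas are deferred to the appendix.

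## 2 Background

Let $X\in\mathbb R^{N\times d}$ be the training inputs and $n_1,\dots,n_L=m$ the widths, with $L\ge2$. Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous and non-constant, and it acts entrywise. For $\theta=(W_l,b_l)_{l=1}^L$, put
$$G_1=XW_1+\mathbf 1b_1^T,\qquad G_{l+1}=T(G_l,W_{l+1},b_{l+1}),\qquad T(U,V,\beta):=\sigma(U)V+\mathbf 1\beta^T.$$
The loss is $\Phi(\theta)=\varphi(G_L)$, where $\varphi:\mathbb R^{N\times m}\to\mathbb R$ is convex with infimum $p^*$. The square loss is $\varphi(G)=\frac12\|G-Y\|_F^2$.

As in Nguyen (2019), *connected* means path-connected. A *sublevel set* is $\{\Phi\le\alpha\}$ and a *strict sublevel set* is $\{\Phi<\alpha\}$. A *bad local valley* is a component of a strict sublevel set on which $\inf\Phi>p^*$. We apply similar notions to $\sigma$ itself.

**Definition 2.1.** A *valley* of $\sigma$ is a component $I$ of a set $\{\sigma<y\}$, $y\in\mathbb R$, and its *floor* is $\inf_I\sigma$. A *hill* is a component $J$ of a set $\{\sigma>y\}$, and its *summit* is $\sup_J\sigma$. We call $\sigma$

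- *overlapping* if every floor is smaller than every summit;
- *gapped* if some floor is larger than some summit;
- *touching* otherwise.

Valleys and hills may be unbounded, and floors and summits may be infinite.

If all floors equal $\inf\sigma$, or all summits equal $\sup\sigma$, then $\sigma$ is overlapping. This covers all monotone activations, as well as GELU, SiLU, Mish, $|t|$, $e^{-t^2}$ and $\sin t$. The function $\sin(t)/t$ is also overlapping. The functions $te^{-t^2}$ and $t(t^2-1)^2$ are touching, and $t+a\sin t$ is gapped for $|a|>1$.

We call $\sigma$ *piecewise monotone* if every bounded interval splits into finitely many intervals on which $\sigma$ is strictly monotone or constant. All the functions named in this paper, and all strictly monotone or analytic functions, have this property.

We use two known results.

**Proposition 2.2** (Nguyen, 2019, Theorem 3.2, applied to the identity activation and the square loss). *If $n>m$ and $Z\in\mathbb R^{N\times m}$, the set of $(F,V,\beta)\in\mathbb R^{N\times n}\times\mathbb R^{n\times m}\times\mathbb R^m$ with $FV+\mathbf 1\beta^T=Z$ is connected.*

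**Proposition 2.3** (Pinkus, 1999, Theorem 5.1). *If $\sigma$ is not a polynomial and $X$ has distinct rows, the vectors $\sigma(Xw+b\mathbf 1)$, with $w\in\mathbb R^d$ and $b\in\mathbb R$, span $\mathbb R^N$.*

A layer with $n\ge m$ neurons can produce any $Z\in\mathbb R^{N\times m}$. Indeed, if $y$ is interior to $\sigma(\mathbb R)$ and $|K|$ is large, we can choose
$$\sigma(U)=y\mathbf 1\mathbf 1^T+K^{-1}[Z,0],\qquad V=K\begin{bmatrix}\mathbb I_m\\0\end{bmatrix},\qquad\beta=-Ky\mathbf 1,\tag{1}$$
and then $T(U,V,\beta)=Z$.

## 3 Key Result: Overlapping Activations Lead to Connected Sublevel Sets

We begin with linearly independent data.

**Theorem 3.1.** *Let $\sigma$ be overlapping, $\operatorname{rank}X=N$ and $n_1>\dots>n_L$. Then:*

1. *Every non-empty strict sublevel set is connected and unbounded, and $\inf\Phi=p^*$. In particular, there are no bad local valleys.*
2. *If $\sigma$ is also piecewise monotone, every sublevel set is connected and every component of every level set is unbounded.*

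The first lemma finds a level that separates the floors from the summits. The second shows that such a level can be reached monotonically.

**Lemma 3.2.** *Let $\sigma$ be overlapping. After replacing $\sigma$ by $-\sigma$ if necessary, there is $c\in\mathbb R$ such that all floors are at most $c$ and all summits exceed $c$.*

**Lemma 3.3.** *Suppose all summits exceed $y$ and $\sigma(t)\le y$. Then there is $t'$ in the closure of $\{\sigma>y\}$ such that $\sigma(t')=y$ and $\sigma$ is monotone between $t$ and $t'$. The symmetric statement holds if all floors are below $y$ and $\sigma(t)\ge y$.*

The next lemma converts paths of features into paths of pre-activations. A *plateau value* of a function is a value that it takes on a whole interval of positive length.

**Lemma 3.4.** *Let $D\subseteq\mathbb R^k\times\mathbb R^q$, $\pi(u,\omega)=(\sigma(u),\omega)$ and $E=\pi^{-1}(D)$. Let $Q=\prod_iJ_i$ be a product of compact intervals on which $\sigma$ is monotone. Let $\gamma=(f,\omega):[0,1]\to D$ be a path with $f(s)\in\sigma(Q)$ for all $s$. Assume one of the following:*

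*(a) $D$ is open.*

*(b) $\sigma$ is piecewise monotone, and each $f_i$ is constant or equals a plateau value of $\sigma|_{J_i}$ at only finitely many times.*

*Then any two points of $Q\times\mathbb R^q$ that $\pi$ maps to $\gamma(0)$ and $\gamma(1)$ are joined by a path in $E$.*

We can now treat one layer. The variable $\omega$ will hold the parameters of the later layers.

**Lemma 3.5.** *Let $\sigma$ be overlapping, $n>m$, and $C\subseteq\mathbb R^{N\times m}\times\mathbb R^q$ connected. Suppose that $C$ is open or $\sigma$ is piecewise monotone. Then*
$$E=\{(U,V,\beta,\omega):U\in\mathbb R^{N\times n},\ (T(U,V,\beta),\omega)\in C\}$$
*is connected.*

**Proof.** A change of sign of $\sigma$ is absorbed by $V$, so we may take $c$ as in Lemma 3.2. The set $E$ is the preimage, under $F=\sigma(U)$, of
$$D=\{(F,V,\beta,\omega):(FV+\mathbf 1\beta^T,\omega)\in C\}.$$
The map $D\to C$ has connected fibers by Proposition 2.2. It has a continuous right inverse, given by $F=[Z,0]$, $V=[\mathbb I_m,0]^T$ and $\beta=0$. Hence $D$ is connected.

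For $y\in\mathbb R$ and $0<s\le1$, define the contraction
$$R^y_s(F,V,\beta,\omega)=\Big(sF+(1-s)y\mathbf 1\mathbf 1^T,\ \ V/s,\ \ \beta-\tfrac{1-s}{s}\,yV^T\mathbf 1,\ \ \omega\Big).$$
It leaves $FV+\mathbf 1\beta^T$ unchanged, so it maps $D$ into $D$.

*Step 1: If $C$ is open, every point of $E$ is joined to one whose features $\sigma(U_{ij})$ all exceed $c$.*

Call a feature low if it is at most $c$, and high otherwise. Suppose there is a low feature, and choose $y>c$ no larger than any high feature. Apply $R^y_s$, decreasing $s$ from $1$ until the largest low feature equals $c$.

By Lemma 3.3, low features can rise to $c$, and high features can fall to $y$, within intervals on which $\sigma$ is monotone. So Lemma 3.4(a) applies. We choose the end point so that the pre-activation of the largest low feature lies in the closure of $\{\sigma>c\}$. Since $E$ is open, a small further move makes this feature high. The number of low features has decreased, and we repeat.

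*Step 2: A common window.*

Fix two points $x,x'\in E$, with pre-activations $U,U'$. If $C$ is open, apply Step 1 to both. We claim that, for small $\varepsilon>0$, every entry $t$ of $U$ or $U'$ lies in a compact interval on which $\sigma$ is monotone and whose image contains $O=[c+\varepsilon,c+2\varepsilon]$.

If $\sigma(t)>c$, this is Lemma 3.3 at level $c+\varepsilon$. If $\sigma(t)\le c$, we are in the piecewise monotone case. Take $t'$ from Lemma 3.3 at level $c$. On one side of $t'$, the function $\sigma$ rises strictly from $c$. If $t\ne t'$, this is the side away from $t$, because $\sigma\le c$ between them. So the monotone interval extends past $t'$, which proves the claim.

Denote these intervals by $J_{ij}$ for $U$ and $J'_{ij}$ for $U'$. In the piecewise monotone case they carry finitely many plateau values, and we shrink $O$ to a non-degenerate interval that avoids them. Let $y$ be the midpoint of $O$.

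*Step 3: Imitating a linear layer.*

Since $n-1\ge m$, for each $j$ the set $D$ contains a point at which row $j$ of $V$ vanishes. So there is a path $\Gamma$ in $D$ from the image of $x$ to the image of $x'$, with times $\tau_1<\dots<\tau_n$ such that row $j$ of $V$ vanishes at $\tau_j$. By compactness, there is $s_0>0$ such that all features along $R^y_{s_0}\Gamma$ lie in $O$.

Follow three paths in turn: $R^y_s\Gamma(0)$ from $s=1$ to $s_0$, then $R^y_{s_0}\Gamma$, and then $R^y_s\Gamma(1)$ from $s=s_0$ to $1$. Apply Lemma 3.4 piece by piece. For column $j$, use the intervals $J_{ij}$ before time $\tau_j$ and $J'_{ij}$ after it. In the piecewise monotone case, condition (b) holds because the features are affine in $s$ on the outer paths and stay in $O$ on the middle path.

At time $\tau_j$, neuron $j$ has no outgoing weights. We can therefore move column $j$ of $U$ along a segment from the old intervals to the new ones without leaving $E$. This joins $x$ to $x'$. $\square$

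### 3.1 Proof of Theorem 3.1

Let $C_L\subseteq\mathbb R^{N\times m}$ be convex, and assume that it is open or that $\sigma$ is piecewise monotone. Let $C_l$ be the set of tuples $(G_l,(W_k,b_k)_{k>l})$, with $G_l$ a free matrix, whose output lies in $C_L$. These sets are open if $C_L$ is. Lemma 3.5 shows successively that $C_{L-1},\dots,C_1$ are connected. The map $(W_1,b_1)\mapsto G_1$ is linear and onto, so $\{\theta:G_L\in C_L\}$ is connected.

Taking $C_L=\{\varphi<\alpha\}$ or $\{\varphi\le\alpha\}$ gives the two connectivity claims. By (1), every output is attained by parameters of arbitrarily large norm, which completes statement 1. If $\sigma$ is piecewise monotone, we may also take $C_L$ to be a single point. The fibers of $\theta\mapsto G_L$ are then connected and unbounded, and every level set is a union of them. $\square$

## 4 One Wide Layer Extends the Result to Arbitrary Data

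A wide first layer removes the need for independence, as it does for Leaky-ReLU.

**Theorem 4.1.** *Let $\sigma$ be overlapping and not a polynomial. Let $X$ have distinct rows, $n_1\ge N$ and $n_2>\dots>n_L$. Then both statements of Theorem 3.1 hold.*

In this setting, ReLU, GELU and sine need no more wide layers than Leaky-ReLU does. The additional ingredient is an adaptation of the exchange argument of Nguyen (2021).

**Lemma 4.2.** *Suppose the vectors $\sigma(Xw+b\mathbf 1)$ span $\mathbb R^N$ and $n_1\ge N$. Then $(W_1,b_1,W_2,b_2)\mapsto G_2$ has a continuous right inverse, and its fibers are connected and unbounded.*

### 4.1 Proof of Theorem 4.1

Define $C_l$ as in Section 3.1. The set $C_2$ is connected by Lemma 3.5. By Proposition 2.3 and Lemma 4.2, the map $\theta\mapsto(G_2,(W_k,b_k)_{k>2})$ has connected fibers and a continuous right inverse. So the preimage of $C_2$ is connected. By (1) and Lemma 4.2, every output is attained on an unbounded set. The rest is as before. $\square$

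## 5 Every Other Activation Leads to Bad Local Valleys

Write $n=n_{L-1}$. Call the network *expressive* if $n\ge m$ and $G_{L-1}$ takes every value in $\mathbb R^{N\times n}$. By (1), the conditions on data and widths in Theorem 3.1 imply this for every $\sigma$. Those in Theorem 4.1 imply it if $L\ge3$ and $\sigma$ is not a polynomial.

**Theorem 5.1.** *Consider an expressive network of any depth. Assume one of the following:*

1. *$\sigma$ is gapped, $N\ge5$ and $n\le N-2$.*
2. *$\sigma$ is touching, $m\ge2$ and $2n+2\le N$.*

*Then there are labels $Y$ that the network fits exactly, and for which the square loss has a bad local valley, a disconnected sublevel set and a disconnected strict sublevel set.*

The earlier layers may be arbitrarily wide. Together with Theorems 3.1 and 4.1, this gives the characterization.

**Corollary 5.2.** *The following are equivalent:*

1. *$\sigma$ is overlapping.*
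2. *Whenever $\operatorname{rank}X=N$ and $n_1>\dots>n_L$, every convex loss has connected strict sublevel sets.*
3. *Whenever $\operatorname{rank}X=N$ and $n_1>\dots>n_L$, no convex loss has a bad local valley.*

*If $\sigma$ is piecewise monotone, the word "strict" may be omitted. If $\sigma$ is not a polynomial, the conditions on data and widths may be replaced by those of Theorem 4.1.*

For activations such as $t+2\sin t$, the labels need not be chosen adversarially.

**Theorem 5.3.** *Let $\sigma$ be gapped with $\sigma(\mathbb R)=\mathbb R$. Consider an expressive network with $m=1$ and independent standard Gaussian labels. The conclusion of Theorem 5.1 holds for these labels with probability at least*
$$1-(2n+1)\exp\big(-\kappa\lfloor N/3\rfloor/n\big),$$
*where $\kappa>0$ depends only on $\sigma$.*

The proofs take place in the last hidden layer. A *trap* for $Y$ is an open set $\mathcal T$ of triples $(U,V,\beta)$ such that
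$$0<\inf_{\mathcal T}\|T-Y\|_F<\inf_{\partial\mathcal T}\|T-Y\|_F .$$

**Lemma 5.4.** *If the network is expressive and $Y$ has a trap, the conclusion of Theorem 5.1 holds for $Y$.*

**Proof.** Choose $\rho$ strictly between the two infima. There is $\theta_0$ with $(G_{L-1},W_L,b_L)\in\mathcal T$ and $\Phi(\theta_0)<\rho^2/2$. Along a path from $\theta_0$ in $\{\Phi\le\rho^2/2\}$, this triple cannot meet $\partial\mathcal T$. So the loss stays at least $\frac12\inf_{\mathcal T}\|T-Y\|_F^2>0$. On the other hand, (1) gives parameters with zero loss. $\square$

Traps are built from three intervals.

**Lemma 5.5.** *Let $I$ be a valley with floor $a$, and $J$ a hill with summit $\mu\le a$. Then some component $B$ of $\{\sigma<\mu\}$ has a finite floor $a_0$, and each of $I,J,B$ has a finite endpoint.*

At the finite endpoints of a valley or hill, $\sigma$ equals the level that defines it. So there is $\delta>0$ such that, at every finite endpoint of $I$, $J$ or $B$, the value of $\sigma$ differs from the corresponding floor or summit by at least $\delta$. Consequently
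$$\sigma(I)\supseteq(a,a+\delta),\qquad\sigma(J)\supseteq(\mu-\delta,\mu),\qquad\sigma(B)\supseteq(a_0,a_0+\delta).\tag{2}$$

An increasing affine change of the values of $\sigma$ in $T$ is absorbed by $(V,\beta)$, so it does not affect which labels have traps. In the gapped case we normalize so that $a_0=0<\mu<a=1$.

**Lemma 5.6.** *Let $\sigma$ be gapped and normalized. Let $\xi_1,\dots,\xi_q\in\{0,1\}^n$, with $q<N$, and $K\ge1$ satisfy:*

*(i) For each $i$, the vector $\mu\mathbf 1$ is a convex combination of $\xi_1,\dots,\xi_q$ with weight at least $1/K$ on $\xi_i$.*

*(ii) $\|w\|_\infty\le K\max_i|\xi_i^Tw+b|$ for all $w\in\mathbb R^n$ and $b\in\mathbb R$.*

*Put $r=\min\{1/(6K^2),\delta/(8K)\}$ and $\eta=r/8$. Number the samples $0,\dots,N-1$. Then $Y$ has a trap if its first column $y$ satisfies*
$$y_0-\mu n\in(2\eta,3\eta),\qquad y_i-\xi_i^T\mathbf 1\in(0,\eta)\ \ (1\le i\le q),\qquad y_i\in n\sigma(\mathbb R)\ \ (i>q),$$
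*and its other columns vanish.*

**Proof.** Let $v$ and $z$ be the first columns of $V$ and $T(U,V,\beta)$. Define $\mathcal T$ by the following conditions, for all $j$ and $1\le i\le q$:
$$v_j>0,\qquad U_{0j}\in J,\qquad U_{ij}\in I\ \text{ if }\xi_{ij}=1,\qquad U_{ij}\in B\ \text{ if }\xi_{ij}=0.$$
Put $\Delta_0=z_0-\mu n$ and $\Delta_i=z_i-\xi_i^T\mathbf 1$. With the affine function $\ell(\xi)=\xi^T(v-\mathbf 1)+\beta_1$, we have
$$\Delta_0=\ell(\mu\mathbf 1)-e_0,\quad e_0:=\sum_jv_j\big(\mu-\sigma(U_{0j})\big),\qquad\Delta_i=\ell(\xi_i)+e_i,\quad e_i:=\sum_jv_j\big(\sigma(U_{ij})-\xi_{ij}\big).$$
On the closure of $\mathcal T$, every term of these sums is non-negative. For each convex combination $\mu\mathbf 1=\sum_i\lambda_i\xi_i$, the terms in $\ell$ cancel:
$$\sum_{i=1}^q\lambda_i\Delta_i-\Delta_0=e_0+\sum_{i=1}^q\lambda_ie_i\ge0.\tag{3}$$

*The boundary.* Suppose a point of the closure has $|\Delta_i|\le r$ for $0\le i\le q$. By (3) and (i), all $e_i\le2Kr$. Hence $|\ell(\xi_i)|\le3Kr$, and (ii) gives $\|v-\mathbf 1\|_\infty\le3K^2r\le\frac12$. So $v_j\ge\frac12$, and each constrained feature is within $4Kr<\delta$ of its floor or summit. No constrained entry is then an endpoint of its interval, so the point lies in $\mathcal T$. Therefore, on $\partial\mathcal T$, some $|\Delta_i|$ exceeds $r$, and $\|T-Y\|_F\ge r-3\eta=5\eta$.

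*The interior.* Take $v=\mathbf 1$, $\beta=0$ and the other columns of $V$ zero. By (2) and the hypotheses on $y$, we can fit every sample $i\ge1$ exactly within $\mathcal T$, and sample $0$ with error less than $4\eta$. On all of $\mathcal T$, (3) gives
$$\sum_{i=1}^q\lambda_i(z_i-y_i)-(z_0-y_0)\ge\eta.$$
Thus $\eta/2\le\inf_{\mathcal T}\|T-Y\|_F<4\eta$. $\square$

### 5.1 Proof of Theorem 5.1

By Lemma 5.4, it suffices to find labels with a trap.

*1. The gapped case.* We give two families for Lemma 5.6.

*The simplex.* Let $n\ge3$. If $\mu\ge\frac12$, take the $n$ unit vectors and $\mathbf 1$. Then $\mu\mathbf 1$ is their convex combination with weight $\frac{1-\mu}{n-1}>0$ on each unit vector and $\frac{n\mu-1}{n-1}>0$ on $\mathbf 1$. If $\mu<\frac12$, take the complements $\mathbf 1-\xi$ of these vectors, with the weights for $1-\mu$. The $n+1$ vectors are affinely independent, so (i) and (ii) hold for large $K$. This family needs $N\ge n+2$.

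*The staircase.* Let $s_k$ be the indicator vector of $\{1,\dots,k\}$. Take the $2n$ vectors $s_0,\dots,s_n$ and $\mathbf 1-s_1,\dots,\mathbf 1-s_{n-1}$. With $\lambda=\frac12\min\{\mu,1-\mu\}$, we have
$$\mu\mathbf 1=\lambda s_k+\lambda(\mathbf 1-s_k)+(\mu-\lambda)s_n+(1-\mu-\lambda)s_0\qquad(0\le k\le n).$$
Also $w_k=(s_k^Tw+b)-(s_{k-1}^Tw+b)$. So (i) and (ii) hold with $K=1/\lambda$, for every $n$. This family needs $N\ge2n+1$, so it covers the remaining widths $n\le2$.

*2. The touching case.* Apply Lemma 5.5 with $a=\mu$. Normalize so that $a=\mu=0$ and $-1\in\sigma(B)$, and let $-M$ be the floor of $B$. We use the first two outputs and $2n+2$ samples, named $0^\pm,1^\pm,\dots,n^\pm$.

Define the open set $\mathcal T$ as follows. The first two entries of row $j$ of $V$ are $w_j(1,\tau_j)$, with $w_j>0$ and $|\tau_j-j|<\frac13$. The rows of $U$ are constrained as in the table, which also defines reference labels.

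| Sample | Entry $k$ of its row of $U$ lies in | Reference label |
|---|---|---|
| $0^+$ | $I$ | $(0,0)$ |
| $0^-$ | $J$ | $(0,0)$ |
| $j^+$ | $J$ if $k<j$, $B$ if $k=j$, $I$ if $k>j$ | $-(1,j)$ |
| $j^-$ | $I$ if $k<j$, $B$ if $k=j$, $J$ if $k>j$ | $-(1,j)$ |

With $g_{ik}=w_k\sigma(U_{ik})$, the first two outputs for sample $i$ are
$$z_i=(\beta_1,\beta_2)+\sum_kg_{ik}(1,\tau_k).$$
Consider a point in the closure of $\mathcal T$, so that $w_j\ge0$ and $|\tau_j-j|\le\frac13$. Suppose these outputs are all within $r$ of the reference labels, entry by entry. We show that the point lies in $\mathcal T$ if $r$ is small. The constants in $O(r)$ depend only on $n$.

First,
$$(z_{0^+}-z_{0^-})_1=\sum_k\big(|g_{0^+k}|+|g_{0^-k}|\big).\tag{4}$$
So these contributions are $O(r)$, and hence $\beta_1,\beta_2=O(r)$.

Next, apply the functional $(x_1,x_2)\mapsto x_2-\tau_jx_1$ to $z_{j^\pm}$. The signs prescribed by the table give
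$$\pm\sum_{k\ne j}|\tau_k-\tau_j|\,|g_{j^\pm k}|=\tau_j-j+O(r).$$
Subtract the two equations and use $|\tau_k-\tau_j|\ge\frac13$. This gives $g_{j^\pm k}=O(r)$ for $k\ne j$, and then $\tau_j-j=O(r)$. The first output now gives $g_{j^\pm j}=-1+O(r)$.

For small $r$, it follows that $|\tau_j-j|<\frac13$, that $w_j\ge1/(2M)$, and that $\sigma(U_{j^\pm j})<0$, so $U_{j^\pm j}\in B$. All other constrained features are $O(Mr)$, hence less than $\delta$ in absolute value. So the point lies in $\mathcal T$. Fix such an $r$.

Now set $w_j=1$, $\tau_j=j$, $\beta=0$ and the other columns of $V$ to zero. Choose the features in $B$ equal to $-1$, and those in $I$ and $J$ close to $0$. This approaches the reference labels from within $\mathcal T$. For each unused sample, fix any row of $U$ and take the resulting output as its label. Set the labels of the unused outputs to zero. Finally, change the first label of $0^+$ to $-r/3$, and call the result $Y$.

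Then $\inf_{\mathcal T}\|T-Y\|_F\le r/3$, while $\|T-Y\|_F\ge2r/3$ on $\partial\mathcal T$. Since (4) is non-negative, $\|T-Y\|_F\ge r/6$ on $\mathcal T$. So $\mathcal T$ is a trap. $\square$

### 5.2 Proof of Theorem 5.3

Use the staircase, for which $\eta<\frac13$ depends only on $\sigma$. Rescaling $(V,\beta)$ turns a trap for $nY$ into a trap for $Y$. Since $\sigma$ is onto, Lemma 5.6 puts no condition on the unused samples. It therefore suffices to find $2n+1$ distinct samples whose labels lie in prescribed intervals of length $\eta/n$ inside $[0,2]$.

Split the samples into three groups of size at least $\lfloor N/3\rfloor$. Use one group for the vectors $s_k$, one for the vectors $\mathbf 1-s_k$, and one for sample $0$. The intervals assigned to each group are disjoint. The Gaussian density exceeds $1/20$ on $[0,2]$, so a group misses a given interval with probability at most $\exp(-\eta\lfloor N/3\rfloor/(20n))$. A union bound and Lemma 5.4 finish the proof, with $\kappa=\eta/20$. $\square$

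## 6 The Required Width Is Either Constant or Linear

For two-layer networks, we can settle the order of the required width for every activation and every fixed number of outputs.

**Proposition 6.1.** *Let $L=2$, $n=n_1$ and $\operatorname{rank}X=N$.*

1. *For every $\sigma$, there are no bad local valleys if $n\ge N-1$, and all sublevel sets and strict sublevel sets are connected if $n\ge N$.*
2. *For every $\sigma$, if $n=m<N$, some square loss has a disconnected strict sublevel set.*
3. *If $\sigma$ is touching, $m=1$ and $n\ge2$, every strict sublevel set is connected.*

Let $n^*$ be the least width from which on all strict sublevel sets of all convex losses are connected. For $N\ge2m+3$, Theorems 3.1 and 5.1 and Proposition 6.1 give the following values.

| Activation | $m=1$ | $m\ge2$ |
|---|---|---|
| overlapping | $n^*=2$ | $n^*=m+1$ |
| touching | $n^*=2$ | $\lfloor N/2\rfloor\le n^*\le N$ |
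| gapped | $N-1\le n^*\le N$ | $N-1\le n^*\le N$ |

For gapped activations, the width that excludes bad local valleys is exactly $N-1$.

## 7 Related Work

The closest results are those of Nguyen (2019), who proved Theorem 3.1 for monotone bijections. That paper also gives Theorem 4.1 for such activations, with $n_1\ge2N$ and a condition on the translates of $\sigma$. Nguyen (2021) lowered the width to $N+1$. The further neuron saved here comes from using the bias $b_2$. Proposition 6.1(2) adapts the determinant argument of the same note.

Pyramidal networks were studied earlier by Gori and Tesi (1992) and Nguyen and Hein (2017). Nouiehed and Razaviyayn (2018) treat their full-rank local minima for strictly monotone activations, and Petzka and Sminchisescu (2021) construct non-increasing paths in wide sigmoid networks. Li, Ding and Sun (2022) exclude compact suboptimal basins. They allow any continuous activation up to the wide layer, but require monotone activations after it. They also construct basins in narrow networks, on one-dimensional inputs. The results of Venturi, Bandeira and Bruna (2019) and Lederer (2020) allow general activations, but require every hidden layer to be wide. The first claim of Proposition 6.1(1) uses the rank argument of Venturi et al. and Nguyen (2019).

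Shrinking a signal into a small window of the activation and amplifying it afterwards is a familiar device in approximation theory; see Kidger and Lyons (2020). Lemma 3.4 is an elementary monotone form of the mountain-climbing problem (Whittaker, 1966). The trap for touching activations is analogous to the rigid non-negative factorizations of Krone and Kubjas (2021).

**Conclusion.** The connectivity theorem for pyramidal networks holds exactly when every floor of the activation lies below every summit. Standard activations meet this condition, but small modifications can violate it. For example, the Snake activation (Ziyin, Hartwig and Ueda, 2020) is $t+\sin t$ up to affine changes. Any increase in its amplitude raises the width needed on independent data from $m+1$ to at least $N-1$.

**Open problem.** *What is $n^*$ for touching activations with $m\ge2$? For overlapping activations that are not piecewise monotone, are the non-strict sublevel sets still connected?*

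## A Proof of Lemma 3.2

Let $a^*$ be the supremum of the floors and $b^*$ the infimum of the summits, so that $a^*\le b^*$.

Suppose $a^*=\infty$. Fix a point $x$, a valley $I$ with floor above $\sigma(x)$, and $x'\in I$. An endpoint $e$ of $I$ lies between $x$ and $x'$, and $\sigma(e)>\sigma(x')>\sigma(x)$. The component of $\{\sigma>\sigma(x')\}$ containing $e$ is bounded, so its summit is finite. This contradicts $a^*\le b^*$. Thus $a^*<\infty$, and symmetrically $b^*>-\infty$.

Choose a real $c\in[a^*,b^*]$. It cannot be both a floor and a summit. If it is a summit, replace $(\sigma,c)$ by $(-\sigma,-c)$. $\square$

## B Proof of Lemma 3.3

Let $S$ be the closure of $\{\sigma>y\}$. If $t\in S$, take $t'=t$. Otherwise, let $(t_-,t_+)$ be the component of $\mathbb R\setminus S$ containing $t$. We have $\sigma\le y$ on it and $\sigma=y$ at its finite endpoints.

For $\varepsilon>0$, the component of $\{\sigma>\sigma(t)-\varepsilon\}$ containing $t$ is a hill. It meets $S$, so it contains $t_-$ or $t_+$. One of these, say $t_+$, occurs for arbitrarily small $\varepsilon$. Then $t_+$ is finite and $\sigma\ge\sigma(t)$ on $[t,t_+]$.

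Suppose $t\le x<x'\le t_+$ and $\sigma(x)>\sigma(x')$. The component of $\{\sigma>\sigma(x')\}$ containing $x$ then lies in $(t,x')$, so its summit is at most $y$. This is impossible. Hence $\sigma$ is non-decreasing on $[t,t_+]$, and we take $t'=t_+$. The symmetric statement follows by passing to $-\sigma$. $\square$

## C Proof of Lemma 3.4

Restrict $\pi$ to $Q\times\mathbb R^q$. Its fibers over the points of $\gamma$ are non-empty boxes, and their union $A\subseteq E$ is compact.

(a) Suppose $A$ splits into two disjoint non-empty compact sets. Each fiber lies in one of them, so their images split $\gamma([0,1])$, which is impossible. Thus $A$ is topologically connected and lies in one component of the open set $E$. That component is path-connected.

(b) Cut $[0,1]$ at the finitely many times when a non-constant $f_i$ takes a plateau value. Between consecutive cuts, such an $f_i$ stays in an interval without plateau values. There the inverse of $\sigma|_{J_i}$ is continuous and monotone, and it extends continuously to the closure. Lift the constant coordinates by constants. This lifts $\gamma$ on each closed piece.

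At a cut, the two adjacent lifts lie in the same fiber, and we join them by a segment. We do the same at the two ends. $\square$

## D Proof of Lemma 4.2

Write $(V,\beta)=(W_2,b_2)$. Let $f_j\in\mathbb R^N$ be the feature vector of neuron $j$, and $v_j^T$ row $j$ of $V$. A relation $a_0\mathbf 1+\sum_ia_if_i=0$ with $a_j=1$ lets us *free* neuron $j$. Indeed, with $a=(a_1,\dots,a_{n_1})^T$, the path
$$(V-s\,av_j^T,\ \beta-s\,a_0v_j),\qquad0\le s\le1,$$
preserves $G_2$ and ends with row $j$ equal to zero. The incoming weights of a free neuron can be changed at will.

Fix $N-1$ reference neurons whose features, together with $\mathbf 1$, form a basis of $\mathbb R^N$. Suppose that neurons $1,\dots,k-1$ are already the first reference neurons, where $k\le N-1$. The vectors $\mathbf 1,f_1,\dots,f_{n_1}$ are dependent, and any non-trivial relation involves some $j\ge k$. Free that neuron. If $j\ne k$, give it the incoming weights of neuron $k$ and transfer the outgoing weights of $k$ to it along a segment. Neuron $k$ is now free, and we make it the $k$-th reference neuron.

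After $N-1$ steps, move $(V,\beta)$ along a segment to the unique representation of $G_2$ that uses only the reference neurons and the bias. Then move all other incoming weights to zero. The end point depends only on $G_2$, and it does so continuously. This gives both the right inverse and the connectivity of the fibers. Neuron $N$ is free at the end point, so the fibers are unbounded. $\square$

## E Proof of Lemma 5.5

Since $-\infty<\mu\le a<\infty$, both numbers are finite. A finite endpoint of $I$ has $\sigma>a$, so it is not in the closure of $J$. Likewise, no finite endpoint of $J$ is in the closure of $I$. If the intervals met, they would both equal $\mathbb R$, and $a\le\sigma\le\mu$ would make $\sigma$ constant. So they are disjoint, and each has a finite endpoint.

Say $J$ lies to the left of $I$, and let $e$ be its right endpoint. Then $\sigma(e)<\mu$. Let $B$ be the component of $\{\sigma<\mu\}$ containing $e$. It misses $I$, so it is bounded on the right.

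Moreover, $B\cap(-\infty,e)\subseteq J$. This is clear if $J$ is unbounded. If $J$ is bounded, it holds because $\sigma$ attains $\mu$ in $J$. Since $\sigma$ is bounded below on $J$ and on bounded sets, the floor of $B$ is finite. $\square$

## F Proof of Proposition 6.1

*1.* The possible feature vectors span $\mathbb R^N$, because $\sigma(\mathbb R)^N$ contains an open box. For $n\ge N$, connectivity follows from Lemma 4.2 and the convexity of $\varphi$.

Let $n\ge N-1$. If $\mathbf 1,f_1,\dots,f_n$ do not span $\mathbb R^N$, they are dependent. Free a neuron as in Appendix D and use it to enlarge the span. Once the span is $\mathbb R^N$, a segment in $(V,\beta)$ reaches any output of smaller loss without exceeding the initial loss. By Proposition 2.3, this argument also applies to distinct inputs and non-polynomial $\sigma$.

*2.* Take $Y$ with $\operatorname{rank}[Y,\mathbf 1]=m+1$. All outputs near $Y$ have the same property, which forces $\det V\ne0$. Exact fits exist with both signs of $\det V$: swap two neurons if $m\ge2$, or change the sign of $K$ in (1) if $m=1$.

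*3.* Subtract from $\sigma$ the value that is both a floor and a summit. Then all floors are at most $0$ and all summits are at least $0$. By (2), $\sigma$ takes both signs. It suffices to connect points $(U,v,\beta)$ whose outputs lie in a given open convex set. Put $g_{ij}=v_j\sigma(U_{ij})$ and $h_i=\sum_jg_{ij}$.

By Lemma 3.3, a non-zero feature can move monotonically to any value strictly between itself and $0$. So the contributions $g_{ij}$ of any set of neurons can be steered along any path on which none of them vanishes, provided the total output stays in the given set. To do this, first multiply their features by a small factor and divide their weights $v_j$ by it. Then follow the path with these weights fixed, and apply Lemma 3.4(a) with the remaining parameters as $\omega$.

A zero feature can slide to the boundary of the zero set of $\sigma$ and then be perturbed. After also perturbing $v$, we may assume that all $g_{ij}$ and $h_i$ are non-zero.

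Suppose $h_i>0>g_{i1}$. Move $U_{i1}$ until $g_{i1}$ first reaches a small value in $(0,h_i)$. Meanwhile, keep $h_i$ fixed by multiplying the positive contributions $g_{ij}$, $j\ge2$, by a common factor. Their sum is at least $h_i-g_{i1}>0$ throughout, so none of them vanishes. Treat the case $h_i<0<g_{i1}$ symmetrically.

Now $g_{i1}$ has the sign of $h_i$ for every $i$. Shrink $v_2,\dots,v_n$ linearly to zero while each $g_{i1}$ moves linearly to $h_i$. Thus every point is joined to one that uses only neuron $1$. Likewise, any second point is joined to one that uses only neuron $2$. Change the unused columns so that the two matrices $U$ agree, and interpolate $(v,\beta)$ linearly. By convexity, the output stays in the given set. $\square$
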